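\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\FC}{{\rm FC}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{A double logarithmic law for the forecasting capacity\\ of random recurrent networks driven by expanding maps}}
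\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forecasting capacity of a recurrent network measures how many future input values can be read linearly from its current state. The available general bound is linear in the number $N$ of neurons. We determine the exact leading asymptotics for tanh networks with independent Gaussian weights and biases, in the contractive regime, when the input is an injective analytic observation of a full-branch analytic expanding map of the interval. If $\lambda$ is the Lyapunov exponent of the map, the capacity is $(\frac{3}{2\lambda}+o(1))\log\log N$ in probability, and forecasts pass abruptly from almost perfect to useless at that horizon. The law holds with exact arithmetic and unrestricted readout weights, and its constant does not depend on the fixed scales of the network weights. The main tool is a polynomial lower bound for the smallest eigenvalue of the state covariance matrix. For the fully chaotic logistic map, we also show that tuned contractive tanh networks have capacity at least $N/4$, and that random networks run in closed loop forecast for a time of order at least $\log N$.
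\end{abstract}

\section{Introduction}

The {\bfi forecasting capacity} of a recurrent network is the sum, over all horizons $\tau\geq1$, of the fraction of the variance of the input $Z_{t+\tau}$ that is explained by the best affine readout of the state at time $t$. It is the counterpart of Jaeger's memory capacity \cite{Jaeger}. Marzen \cite{Marzen} introduced it and studied it for linear networks. Gonon, Grigoryeva, and Ortega \cite{GGO} treated general nonlinear networks with stationary inputs, and bounded the capacity by the number $N$ of neurons times the maximum of the normalized spectral density of the input. They pointed out that their argument uses nothing about the filter, and that the bound should be less accurate for forecasting than for memory. This leaves open how much a large nonlinear network actually forecasts.

The question is most pressing for deterministic chaotic inputs, which provide the best known applications of echo state networks \cite{JH,Pathak}. The future of such a signal is a function of its past, so every limitation comes from the network. Forecasts that use one readout for each horizon are called {\bfi direct}, as opposed to the {\bfi iterated} forecasts obtained by feeding a one-step prediction back into the system. The comparison of the two goes back to \cite{FS,Casdagli}. Berry and Das \cite{BD} proved that, for a fixed finite-dimensional space of readouts, direct forecasts of a mixing system lose all their skill at long horizons, and related this loss to the decay of correlations. Error bounds for iterated forecasts can be found in \cite{BD,GLO}, and a numerical comparison for reservoirs in \cite{Dong}. There are also approximation rates for random reservoirs \cite{GGO2}, and recent studies of the memory of random nonlinear networks with independent inputs \cite{BGO2,TA}. To our knowledge, not even the order of growth in $N$ of the forecasting capacity of a random nonlinear network with chaotic input was known.

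We settle this question for contractive tanh networks with Gaussian weights, driven by injective analytic observations of full-branch analytic expanding interval maps. There are two main results. The first one says that {\it the smallest eigenvalue of the state covariance matrix is at least a fixed negative power of $N$}, with probability tending to one. For linear networks, the invertibility of this matrix was identified in \cite{GGO} with Kalman's controllability condition, and the authors suggested looking for nonlinear links between capacity and controllability. Our bound can be seen as a quantitative controllability statement, and its effect is to {\it limit} the capacity. The second result is the law
\[
\FC=\Big(\frac{3}{2\lambda}+o(1)\Big)\log\log N ,
\]
where $\lambda$ is the Lyapunov exponent of the input. For the logistic map we also show that the linear bound in \cite{GGO} is attained, up to a factor four, by tuned networks of the same architecture. Drawing the weights at random therefore has a doubly exponential cost for this task.

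The paper is organized as follows:
\begin{itemize}
\item Section \ref{setup} describes the inputs, the networks, and the capacities.
\item Section \ref{covariance} contains the bound on the state covariance matrix (Theorem \ref{cov}).
\item Section \ref{capacity} shows that readouts resolve the present state of the input down to the scale $(\log N)^{-3/2+o(1)}$ and no further, and derives the capacity law (Theorem \ref{main}). It then compares linear, random, iterated, and tuned networks on the logistic map.
\item Section \ref{conclusions} discusses the scope of the results. The proofs are in Section \ref{appendices}.
\end{itemize}

\section{Random recurrent networks with chaotic inputs}\label{setup}

\paragraph{Input processes.} Let $I=[0,1]$. Let $\psi_1,\dots,\psi_b:I\to I$, $b\geq2$, be real analytic near $I$, with $0<|\psi_i'|\leq\kappa<1$ on $I$. Suppose that their images cover $I$ and have disjoint interiors. The map $T$ with inverse branches $\psi_i$ is called a {\bfi full-branch analytic expanding map}. For a word $w=(w_1,\dots,w_n)$ we write $\psi_w=\psi_{w_n}\circ\dots\circ\psi_{w_1}$. We use the following classical facts \cite{Baladi}.
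\begin{description}
\item[(E1)] $T$ has an ergodic invariant probability $\mu=h(p)\,dp$, with $h$ positive and Lipschitz. Its {\bfi Lyapunov exponent} is $\lambda:=\int\log|T'|\,d\mu>0$.
\item[(E2)] The functions $\log|\psi_w'|$ have a common Lipschitz constant.
\item[(E3)] There are $K$ and $\vartheta<1$ such that, for $f$ Lipschitz and $\phi$ bounded with $\int\phi\,d\mu=0$,
\[
\Big|\int_I f\cdot(\phi\circ T^n)\,dp\Big|\leq K\vartheta^n\,(\sup|f|+{\rm Lip}\,f)\sup|\phi| .
\]
\end{description}
Let $\omega:I\to\R$ be injective and real analytic near $I$, and set $\mathcal D:=\omega(I)$. The {\bfi input} is $Z_t=\omega(P_t)$, where $(P_t)_{t\in\mathbb Z}$ is the stationary process with $P_0\sim\mu$ and $P_{t+1}=T(P_t)$.

A {\bfi past} is a pair $\bp=(p;w)$ with $p\in I$ and $w=(w_1,w_2,\dots)$ an infinite word. It determines the points $p_0=p$, $p_{-j}=\psi_{w_j}(p_{-j+1})$, and the inputs $z_t=\omega(p_t)$, $t\leq0$. For the past of the process $(P_t)$, the probability that $P_0\in dp$ and that the word begins with a given finite word $w$ is $h(\psi_w(p))|\psi_w'(p)|\,dp$. By (E1) and (E2), the conditional densities $h_w$ of $P_0$ given $w$ are bounded above, bounded away from zero, and Lipschitz, uniformly in $w$.

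\paragraph{Networks.} We consider the {\bfi echo state network}
\begin{equation}\label{esn}
x_t=\sigma(Ax_{t-1}+\bC z_t+\bzeta)\in\R^N,\qquad \sigma=\tanh .
\end{equation}
We call it {\bfi random} when the entries of $A$, $\bC$, and $\bzeta$ are independent, independent of the input, and
\begin{equation}\label{law}
A_{ij}\sim\mathcal N(0,g^2/N),\quad C_i\sim\mathcal N(0,\alpha^2),\quad \zeta_i\sim\mathcal N(0,\beta^2),\qquad 0<g<\tfrac12,\quad \alpha,\beta>0 .
\end{equation}
The parameters $g,\alpha,\beta$ do not depend on $N$. An event holds {\bfi with high probability} if its probability under \eqref{law} tends to one as $N\to\infty$. Since $\op{A}\to2g<1$ in probability, with high probability the state map is a contraction. It then has the echo state property: each $\bz\in\mathcal D^{\mathbb Z_-}$ determines unique states $x_t(\bz)$. We write $x_t(\bp)$ when $\bz$ comes from a past $\bp$, and $\bX_t$ for the state process driven by $(Z_t)$.

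It is convenient to write the argument of $\sigma$ in \eqref{esn} as $u_t=B\,a(x_{t-1},z_t)$, where
\[
B:=\big(\sqrt N A/g\ \big|\ \bC/\alpha\ \big|\ \bzeta/\beta\big),\qquad a(x,z):=\big(gx/\sqrt N,\ \alpha z,\ \beta\big)\in\R^{N+2}.
\]
The entries of $B$ are independent and standard normal. We abbreviate $a(\bz):=a(x_{-1}(\bz),z_0)$ and denote the Euclidean norm by $|\cdot|$.

\begin{definition}[\cite{Marzen,GGO}]
The {\bfi forecasting capacity} at horizon $\tau\geq1$ and the {\bfi total forecasting capacity} are
\[
\FC_\tau:=1-\frac{1}{\Var(Z_0)}\min_{\bW\in\R^N,\,r\in\R}\E\big[(Z_\tau-\bW^\top\bX_0-r)^2\big],\qquad \FC:=\sum_{\tau\geq1}\FC_\tau .
\]
\end{definition}
Here the expectation is taken over the input only. The capacities, and the state covariance matrix $\Gamma_{\bX}:={\rm Cov}(\bX_0,\bX_0)$, are functions of the weights.

\section{The state covariance matrix}\label{covariance}

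Capacities depend only on the linear span of the neurons. A direction of tiny variance counts as much as any other, because the readout can amplify it. In order to bound the capacities, we must therefore know how small these variances can be. In a linear network with $\op A\leq\rho<1$, a unit vector orthogonal to $\bC,A\bC,\dots,A^{N-2}\bC$ has variance $O(|\bC|^2\rho^{2N})$. This is the source of the discrepancies between exact and computed capacities analyzed in \cite{BGO1}. Our first main result shows that the nonlinearity removes all such directions, although the input is scalar and deterministic.

\begin{theorem}\label{cov}
Consider the random network \eqref{esn}--\eqref{law} with an input as in Section \ref{setup}. There is a constant $K_0$, depending only on $g,\alpha,\beta,T$, and $\omega$, such that with high probability the smallest eigenvalue of $\Gamma_{\bX}$ is at least $N^{-K_0}$.
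\end{theorem}

The difficulty is that computing $N$ independent states exhausts the randomness of $A$. We work instead from both ends of the time axis. The remote past produces about $N^{0.6}$ small perturbations of a fixed point of the network. The recent past pulls a given readout vector back to that fixed point in about $N^{0.5}$ ways. Both computations reveal only a small part of $A$. A readout of tiny variance, however, has to satisfy about $N^{1.1}$ independent conditions, one for each pair.

\section{The forecasting capacity with chaotic inputs}\label{capacity}

\subsection{The random case}

Throughout this subsection, the network is random and the input is as in Section \ref{setup}. We first show that, once the recent branches are fixed, every normalized readout is a polynomial of low degree in the present point.

\begin{proposition}\label{poly}
There are integers $n=O(\log N)$ and $d=O((\log N)^{3/2})$ such that the following holds with high probability. For every $\bW$ with $\Var(\bW^\top\bX_0)\leq1$ and every word $w$ of length $n$, there is a polynomial $q_w$ of degree at most $d$ such that $|\bW^\top x_0(\bp)-q_w(p)|\leq N^{-2}$ for all pasts $\bp$ with present point $p$ whose word begins with $w$.
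\end{proposition}

One factor $\log N$ in the degree comes from Theorem \ref{cov}. The other factor, $\sqrt{\log N}$, is the size of the largest of $N$ Gaussian variables. The next result shows that the exponent $3/2$ is the right one. We call {\bfi center} any convex combination of at most $\log N$ vectors $a(\bz')$, $\bz'\in\mathcal D^{\mathbb Z_-}$, and also any vector $a(0,z)$ with $|z|\leq1$.

\begin{proposition}\label{bump}
There is $c_0>0$ such that, for each fixed $0<\eta<1/10$, the following holds with high probability for all centers $\bar a$. The function $\bz\mapsto\exp(-\xi^2|a(\bz)-\bar a|^2/2)$ is approximated uniformly on $\mathcal D^{\mathbb Z_-}$ by a readout $\bW^\top x_0(\bz)$ with $|\bW|\leq N^{-1/3}$:
\begin{description}
\item[(i)] with error at most $N^{-c_0}$, for every $0\leq\xi\leq c_0\log N$;
\item[(ii)] with error at most $3\exp(-(\log N)^\eta/3)$, for every $0\leq\xi\leq(\log N)^{3/2-2\eta}$.
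\end{description}
\end{proposition}

A forecast at horizon $\tau$ requires the present point to be resolved at the scale $e^{-\lambda\tau}$. This leads to the second main result.

\begin{theorem}\label{main}
Consider the random network \eqref{esn}--\eqref{law}, driven by an injective analytic observation of a full-branch analytic expanding map with Lyapunov exponent $\lambda$. Let
\[
\tau_N:=\frac{3}{2\lambda}\log\log N .
\]
The following limits hold in probability as $N\to\infty$.
\begin{description}
\item[(i)] For every $0<\eta<1$,
\[
\min_{1\leq\tau\leq(1-\eta)\tau_N}\FC_\tau\longrightarrow1\qquad\text{and}\qquad\sup_{\tau\geq(1+\eta)\tau_N}\FC_\tau\longrightarrow0 .
\]
\item[(ii)] $\FC/\tau_N\longrightarrow1$.
\item[(iii)] Parts {\bf (i)} and {\bf (ii)} remain true if the readout only sees $\bX_0$ plus a centered measurement noise, independent of the input, whose covariance matrix has norm bounded in $N$.
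\end{description}
\end{theorem}

The leading term does not involve the observation $\omega$, the mixing rate of $T$, or the hyperparameters $g,\alpha,\beta$. By part {\bf (iii)}, it is the same whether the neurons are measured exactly or with errors of order one.

\subsection{The logistic map}

The tent map $T(p)=1-|1-2p|$ and the observation $\omega(p)=-\cos\pi p$ give the fully chaotic {\bfi logistic input} $Z_{t+1}=1-2Z_t^2$, for which $\lambda=\log2$. This process is a white noise. Hence linear networks have $\FC=0$, and the general bound in \cite{GGO} reads $\FC\leq N$. For random tanh networks, Theorem \ref{main} gives $\FC\sim\frac32\log_2\log N$. The next result shows that there are two ways around this slow growth.

\begin{proposition}\label{logistic}
Consider the logistic input.
\begin{description}
\item[(i)] For every $N\geq4$ there are networks \eqref{esn}, with $\op A$ as small as desired, such that $\FC\geq N/4$.
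\item[(ii)] There is $c>0$ such that, with high probability, the random network has an affine readout with the following property. If from time $0$ on its output is clipped to $[-1,1]$ and used as the next input, the resulting forecasts satisfy $|\widehat Z_\tau-Z_\tau|\leq N^{-c}$ for all $\tau\leq c\log N$.
\end{description}
\end{proposition}

\section{Conclusions}\label{conclusions}

For contractive Gaussian tanh networks driven by injective analytic observations of full-branch analytic expanding maps, we have proved that {\it the forecasting capacity is asymptotic to $\frac32\log\log N$ Lyapunov times}. In the logistic case, direct forecasts up to horizon $\tau$ need $\exp(2^{(2/3+o(1))\tau})$ random neurons. By contrast, $e^{O(\tau)}$ random neurons suffice in closed loop, and $O(\tau)$ neurons suffice if the recurrent weights can be tuned with arbitrary precision.

These statements are asymptotic. Since $\log\log N$ grows so slowly, lower order terms may dominate at practical sizes. We have not treated invertible chaotic systems, the range $g\geq1/2$, or weight scales that vary with $N$.

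\section{Appendices}\label{appendices}

\subsection{Conventions and a Gaussian approximation}

We write $L:=\log N$, $\|x\|:=|x|/\sqrt N$, and $\langle x,y\rangle:=x^\top y/N$, and we take $N$ large. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the data and on constants fixed earlier, but not on $N$. We write $\doteq$ for equality up to $O(N^{-0.45})$.

Fix $\rho\in(2g,1)$. With high probability $\op A\leq\rho$ and $\op B\leq3\sqrt N$. We intersect with such events, but never condition on them. On this event $\|u_t\|\leq K$, and starting the network from zero at time $-n$ changes $x_0$ by at most $\rho^n$ in the norm $\|\cdot\|$. Moreover, if two pasts share their first $n$ letters, then
\begin{equation}\label{lip}
\|x_0(\bp)-x_0(\bp')\|\leq K(|p-p'|+\rho^n).
\end{equation}

A sequence of {\bfi queries} is a sequence $a_1,\dots,a_k\in\R^{N+2}$ in which each $a_j$ is a measurable function of $Ba_1,\dots,Ba_{j-1}$. For example, running the network for $k$ steps from the zero state takes $k$ queries. The next lemma is a form of the Gaussian conditioning technique of \cite{Bolthausen,BM}.

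\begin{lemma}\label{query}
Let $\mathcal E$ be the span of $k$ queries, and fix $K$.
\begin{description}
\item[(i)] Let $k\leq N^{0.01}$, and let $\varphi:\R^5\to\R$ be locally Lipschitz, with $|\varphi(y)|\leq N^{0.02}(1+|y|^2)$ and $|\nabla\varphi(y)|\leq N(1+|y|^2)$. Outside an event of probability $\exp(-N^{0.04})$, all $e_1,\dots,e_5\in\mathcal E$ of norm at most $K$ satisfy
\begin{equation}\label{G}
\frac1N\sum_{i=1}^N\varphi\big((Be_1)_i,\dots,(Be_5)_i\big)\doteq\E\,\varphi(U_1,\dots,U_5),
\end{equation}
where $(U_j)$ is centered Gaussian with covariances $e_j^\top e_l$.
\item[(ii)] If $k\leq KL$, there is $K'$ such that, outside an event of probability $N^{-K}$, we have $\max_i|(Be)_i|\leq K'\sqrt L\,|e|$ for all $e\in\mathcal E$.
\end{description}
\end{lemma}

\noindent{\bf Proof.} Orthonormalize the queries in order, choosing an arbitrary new direction whenever a query lies in the span already constructed. The images under $B$ of the resulting vectors are independent standard Gaussian vectors. In this basis, $(Be)_i=\gamma_i^\top e$ with independent standard Gaussian $\gamma_i\in\R^k$. Part {\bf (ii)} is the tail bound for $\max_i|\gamma_i|$. For fixed $e_1,\dots,e_5\in\R^k$, Bernstein's inequality gives \eqref{G} outside an event of probability $2\exp(-cN^{0.06})$. We take a union bound over a net of mesh $N^{-10}$, which has $\exp(O(kL))$ elements. The gradient bound extends the estimate to all $e_j$ on the event $\max_i|\gamma_i|\leq\sqrt N$. \quad$\blacksquare$

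\medskip
We mostly use the following uniform version. {\it Given a list of at most $N^2$ functions $\varphi$ as in the lemma, with high probability \eqref{G} holds for all of them and for all $e_j$ of norm at most $K$ of the following form: linear combinations, with coefficients bounded by $\exp(L^{5/2})$, of the last two coordinate vectors and of at most $L$ vectors $a(x_0(\bz),0)$, $\bz\in\mathcal D^{\mathbb Z_-}$.} To see this, round the inputs to a grid of mesh $e^{-L^3}$ and start from zero at time $-\lceil L^3\rceil$. This moves each $e_j$ by at most $e^{-cL^3}$. There remain $\exp(O(L^7))$ cases, each with $O(L^4)$ queries, and a union bound applies.

\subsection{Proof of Theorem \ref{cov}}

For a past $\bp$, let $D_t(\bp):={\rm diag}\,\sigma'(u_t)$ and $\theta_t(\bp):=g\|\sigma'(u_t)\|$. By \eqref{G}, $\theta_t^2\doteq g^2\,\E\sigma'(U)^2$ and $\|x_t\|^2\doteq\E\sigma(U)^2$, where $U$ has variance $|a(x_{t-1},z_t)|^2\in[\beta^2,K]$. Hence $c\leq\theta_t\leq g$ and $\|x_t\|\geq c$.

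Let $p_*$ be the fixed point of $\psi_1$. The past $(p_*;1^\infty)$ gives a constant trajectory, whose data we denote by $x_*,u_*,D_*,\theta_*$. Lemma \ref{query}{\bf (ii)} gives $\max_i|u_{*,i}|\leq K\sqrt L$. Using also \eqref{G} for a tent function, we have with high probability
\begin{equation}\label{star}
\min_i\sigma'(u_{*,i})\geq N^{-1},\qquad \#\{i:|u_{*,i}|\leq N^{-1}\}\leq KN^{0.55}.
\end{equation}

\begin{lemma}[Products of Jacobians]\label{products}
With high probability the following holds for all pasts and all $n\leq L^2$. Set $J:=(D_0A)\cdots(D_{-n+1}A)$ and $\Theta:=\theta_0\cdots\theta_{-n+1}$. Then $\op J\leq2\sqrt N\,\Theta$. If the factors $D_tA$ are perturbed by matrices whose norms add up to $e\leq N^{-2}$, then $J$ changes by at most $N^2e\,\Theta$.
\end{lemma}

\noindent{\bf Proof.} For a centered Gaussian pair $(U,H)$, the function $\sigma'(U)^2$ decreases with $U^2$, and $\E[H^2|U]$ does not decrease with $U^2$. Hence
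\begin{equation}\label{assoc}
\E[\sigma'(U)^2H^2]\leq\E\sigma'(U)^2\;\E H^2 .
\end{equation}
Round and truncate the trajectory as above; the errors $e^{-cL^3}$ are negligible compared with $\Theta\geq c^{L^2}$. Propagate a coordinate vector through the maps $y\mapsto D_tAy$, which takes $n$ further queries. Lemma \ref{query}{\bf (i)} and \eqref{assoc} give $|D_tAy|\leq(1+KN^{-0.45})\theta_t|y|$ at every step. After a union bound over trajectories and coordinate vectors, all the columns of $J$ have norm at most $2\Theta$. This proves the first claim. For the second one, expand the perturbed product. By the first claim, the terms with $j\geq1$ perturbations contribute at most $(2\sqrt N)^{j+1}(Ke)^j\Theta$ in total. \quad$\blacksquare$

\medskip
We now construct many small perturbations of $x_*$. Let $\mathsf 0$ be the block $(1,1)$. Among the $b^2\geq4$ two-letter blocks there is one, $\mathsf 1$, with $\psi_{\mathsf 1}(I)\cap\psi_{\mathsf 0}(I)=\emptyset$. If two pasts carry $\mathsf 0$ and $\mathsf 1$, respectively, in positions $(2j-1,2j)$, then their inputs at time $-2j$ differ by at least $c$.

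Let $\ell:=\lceil K_1L\rceil$, with $K_1$ large. Choose words $w^m\in\{\mathsf 0,\mathsf 1\}^\ell$, $m\leq N^{0.6}$, such that $w^m$ differs in at least $\ell/4$ blocks from the first $\ell$ blocks of $\mathsf 0^jw^{m'}$ whenever $(m',j)\neq(m,0)$. Random words have this property with positive probability: each number of disagreements is binomial with parameters $(\ell,1/2)$, and only $j\leq\ell$ has to be considered. For $s\geq0$ define
\[
\mathsf t^m:=w^m\mathsf 0^\infty,\qquad \bar{\mathsf t}^m:=w^m\mathsf 0^{2\ell}\mathsf 1\mathsf 0^\infty,\qquad y_{m,s}:=x_0(p_*;1^s\bar{\mathsf t}^m)-x_0(p_*;1^s\mathsf t^m).
\]
Increasing $s$ amounts to continuing the same two trajectories with the constant input $\omega(p_*)$.

\begin{lemma}[Almost orthogonal perturbations]\label{signals}
$K_1$ can be fixed so that, with high probability, for all $m$ and all $s\leq L^2/2$,
\[
N^{-K}\leq|y_{m,0}|\leq1,\qquad c\,\theta_*^s\leq|y_{m,s}|/|y_{m,0}|\leq K\theta_*^s .
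\]
Moreover, $|y_{m,s}^\top y_{m',s'}|\leq N^{-0.44}|y_{m,s}||y_{m',s'}|$ whenever $(m,s)\neq(m',s')$ and $s,s'\leq L^2/2$ are even.
\end{lemma}

\noindent{\bf Proof.} Let $x_t$ be the trajectory of $(p_*;1^s\mathsf t^m)$, and let $x_t+y_t$ be that of $(p_*;1^s\bar{\mathsf t}^m)$. Write $Ba_t$ and $B\bar a_t$ for their preactivations. By \eqref{G}, at least half of the coordinates of $B(\bar a_t-a_t)$ have modulus at least $|\bar a_t-a_t|/2$. On at least three quarters of the coordinates, both preactivations are bounded by $K$. Therefore
\[
\|y_t\|\geq c\,|\bar a_t-a_t|\geq c\max\{\|y_{t-1}\|,|\bar z_t-z_t|\}.
\]
We use this bound from time $-s-6\ell-2$ on. At that time the inputs differ by at least $c$, so by induction $|\bar a_t-a_t|\geq c^{L^2}$, which justifies the use of \eqref{G}. From time $-s-6\ell$ on, the inputs coincide. At $t_0:=-s-4\ell$ we thus have $N^{-K}\leq|y_{t_0}|\leq N^{-10}$, if $K_1$ is large.

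For $t>t_0$ we have $y_t=D_tAy_{t-1}+O(|y_{t-1}|^2)$. Put $\hat y_t:=y_t/(\|y_{t_0}\|\theta_{t_0+1}\cdots\theta_t)$, and use primes for the objects attached to $(m',s')$, where $s'\geq s$. Let $(U,U',H,H')$ be the Gaussian vector associated in \eqref{G} with
\[
a_t,\quad a_t',\quad(g\hat y_{t-1}/\sqrt N,0,0),\quad(g\hat y'_{t-1}/\sqrt N,0,0).
\]
Up to $O(N^{-0.45})$, the inner products $\langle\cdot,\cdot\rangle$ among $x_t,x_t',\hat y_t,\hat y_t'$ are the $L^2$ inner products among
\[
\sigma(U),\quad\sigma(U'),\quad\sigma'(U)H/\theta_t,\quad\sigma'(U')H'/\theta_t' .
\]
There are at most $L^2$ steps, so these errors add up to $O(L^2N^{-0.45})$.

{\it Norms.} By \eqref{assoc}, $\|\hat y_t\|^2\leq\|\hat y_{t-1}\|^2+O(N^{-0.45})$, so $\|\hat y_t\|\leq2$. Let $d_t:=\min_k\|\hat y_t-kx_t\|$ and $H_\perp:=H-\E[H|U]$. Since $\sigma'(U)H_\perp$ is orthogonal to all the functions of $U$, we get $d_t^2\geq\E H_\perp^2/g^2-O(N^{-0.45})$. On the other hand,
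\[
\E H_\perp^2=\min_k\big\{g^2\|\hat y_{t-1}-kx_{t-1}\|^2+k^2(\alpha^2z_t^2+\beta^2)\big\}\geq\max\{g^2d_{t-1}^2,\ c\|\hat y_{t-1}\|^2\}.
\]
Hence $d_{t_0+1}\geq c$, and $\|\hat y_t\|\geq d_t\geq c$ afterwards. As $|\theta_{-s+j}-\theta_*|\leq K\rho^j$ for $0\leq j\leq s$, the bounds on the norms follow.

{\it Overlaps with the states.} Let $r_t:=\max\{|\langle\hat y_t,x_t\rangle|,|\langle\hat y_t,x_t'\rangle|\}$. Gaussian integration by parts gives
\[
|\E[H\sigma'(U)\sigma(U')]|\leq g^2r_{t-1}\,\E\big[|\sigma''(U)\sigma(U')|+\sigma'(U)\sigma'(U')\big]\leq2g^2r_{t-1}\,\E\sigma'(U),
\]
because $|\sigma''|\leq2\sigma'$ and $2|\sigma|+\sigma'\leq2$. The same holds with $U$ in place of $U'$. By the Cauchy--Schwarz inequality, $r_t\leq2g\,r_{t-1}+O(N^{-0.45})$. Since $2g<1$, for $K_1$ large we have $r_t\doteq0$, and likewise $r_t'\doteq0$, for all $t\geq-s-2\ell-1$.

{\it Mutual overlaps.} For $t\geq-s-2\ell$, two integrations by parts now give
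\[
\langle\hat y_t,\hat y_t'\rangle\doteq\varrho_t\langle\hat y_{t-1},\hat y'_{t-1}\rangle,\qquad\varrho_t:=\frac{\E[\sigma'(U)\sigma'(U')]}{(\E\sigma'(U)^2\,\E\sigma'(U')^2)^{1/2}}\in(0,1].
\]
The equality $\varrho_t=1$ forces $U'=\pm U$. We always have $|a_t+a_t'|\geq2\beta$. By the choice of the words, $|a_t-a_t'|\geq c$ for at least $\ell/4$ of these times. By compactness of the set of possible covariance matrices of $(U,U')$, at those times $\varrho_t\leq1-c$, with $c$ independent of $K_1$. A large $K_1$ gives the last claim. \quad$\blacksquare$

\medskip
We next compute some of these perturbations in such a way that $A$ still acts randomly on them. From now on $\bC$ and $\bzeta$ are regarded as known. A {\bfi noisy query} is a pair $(x,\delta)$, chosen as a function of the previous answers. Its answer is $Ax+g\delta\xi/\sqrt N$, with $\xi$ a new standard Gaussian vector. The noise has norm at most $\delta$, except with probability $e^{-cN}$. By the Gaussian Bayes formula, after the queries $(x_j,\delta_j)$ we can write
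\begin{equation}\label{posterior}
A=\bar A+\frac g{\sqrt N}\,G\,\Sigma^{1/2},\qquad\Sigma:=\Big(\mathbb I_N+\sum_jx_jx_j^\top/\delta_j^2\Big)^{-1},
\end{equation}
where $\bar A$ is known and $G$ is a standard Gaussian matrix independent of the answers. This remains true at a stopping time. The determinant argument in the next proof is borrowed from stochastic regression \cite{LW}.

\begin{lemma}\label{frontier}
Let $M\in\{\lfloor N^{0.58}\rfloor,\lfloor N^{0.6}\rfloor\}$ and $\eps=N^{-k}$, with $k\geq1000$ fixed. Let $\mathcal P$ be a deterministic set of at most $M/L^2$ pasts. There is a procedure that stops after at most $N^{0.61}$ noisy queries and returns an integer $s\leq KL$, a matrix $Y=(Y_1|\cdots|Y_M)$, and diagonal matrices $\widetilde D_t(\bp)$ with entries in $[0,1]$, such that with high probability:
\begin{description}
\item[(i)] $\op{\widetilde D_t(\bp)-D_t(\bp)}\leq\eps N^{-4}$ for $\bp\in\mathcal P$ and $-L^2\leq t\leq0$.
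\item[(ii)] For each $m\leq M$, we have $|Y_m|\leq K$ and $|Y_m-y_{m,s}/\nu_m|\leq\eps$ for some $\nu_m\in[N^{-K},1]$. The two states that define $y_{m,s}$ are within distance $\eps N^{-5}$ of $x_*$.
\item[(iii)] $Y^\top\Sigma Y$ has at least $M/20$ eigenvalues larger than $\eps^{1.8}$.
\end{description}
The constant $K$ depends on $k$ but not on $\mathcal P$.
\end{lemma}

\noindent{\bf Proof.} Take an even $s_0=O(L)$ with $2\sqrt N\rho^{s_0}\leq\eps N^{-5}$. The last claim in {\bf (ii)} then holds for all $s\geq s_0$. By the mean value theorem, for these $s$ we have $y_{m,s+1}=\bar DAy_{m,s}$ with a diagonal matrix $\bar D$ within $\eps N^{-4}$ of $D_*$.

In a first phase we simulate the constant trajectory, those of $\mathcal P$, and the $2M$ trajectories that define the vectors $y_{m,s_0}$. We start from zero, $KL$ steps before the first state that is needed, and use the noise level $N^{-K}$. For $K$ large, contractivity yields the matrices in {\bf (i)}, an equally accurate $\widetilde D_*$, and vectors $Y_{m,s_0}$ within $\eps/N$ of $y_{m,s_0}/|y_{m,s_0}|$. This takes $O(ML)$ queries of norm at most $\sqrt N$. At the end of this phase, therefore, $\log\det\Sigma^{-1}\leq KML^2$.

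The second phase has $n'=2\lceil K'L\rceil$ rounds, indexed by $s_0\leq s<s_0+n'$. In round $s$ we query the columns $Y_{m,s}$ of a matrix $Y^{(s)}$ at the noise level $\delta:=\eps/N$. We define $Y_{m,s+1}$ as the answer multiplied by $\widetilde D_*/\tilde\theta_*$, where $\tilde\theta_*:=g({\rm tr}\,\widetilde D_*^2/N)^{1/2}$. By Lemma \ref{products}, the initial error, the noises, and the errors in the diagonal matrices have a total effect $O(\eps n'N^{-1/2})$. Thus {\bf (ii)} holds in every round, with $\nu_m=|y_{m,s_0}|\theta_*^{s-s_0}$.

Suppose that all the rounds are carried out. By Lemma \ref{signals}, the Gram matrix of the $Mn'/2$ vectors $Y_{m,s}$ with $s$ even has diagonal entries at least $c$. The squares of its other entries add up to $O((Mn')^2N^{-0.88})=o(Mn')$. By the Hoffman--Wielandt inequality, it has at least $Mn'/3$ eigenvalues larger than $c/2$. The final value of $\log\det\Sigma^{-1}$ is then at least $\frac23kMn'L$.

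Round $s$ increases this quantity by $\log\det(\mathbb I_M+Y^{(s)\top}\Sigma Y^{(s)}/\delta^2)$, where $\Sigma$ is taken before the round. If $K'$ is large, the contribution of the first phase is less than $\frac16kMn'L$, so one of these increments is at least $kML/2$. In a round in which {\bf (iii)} fails, the increment is at most
\[
\frac M{20}\log(1+KM/\delta^2)+M\log(1+\eps^{1.8}/\delta^2)\leq(0.3k+4)ML<kML/2 .
\]
Hence {\bf (iii)} holds in some round. We stop just before the first such round, which is a stopping time. \quad$\blacksquare$

\medskip
For a unit vector $v$, let ${\rm osc}(v):=\sup_{\bp,\bp'}|v^\top(x_0(\bp)-x_0(\bp'))|$. As is usual in the study of least singular values \cite{RV}, we first exclude sparse vectors and then use a net.

\begin{lemma}\label{gates}
There are a constant $K_2$, an integer $n_0=O(L)$, and a deterministic set $\mathcal P$ of $O(N^{0.58}L)$ pasts whose letters beyond position $n_0$ all equal $1$, such that the following holds with high probability. For every unit vector $v$ with ${\rm osc}(v)\leq N^{-K_2}$ and every subspace $V$ with $\dim V\leq N^{0.57}$, there is $\bp\in\mathcal P$ with $\dist(D_0(\bp)v,V)\geq N^{-K_2}$.
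\end{lemma}

\noindent{\bf Proof.} Apply Lemma \ref{frontier} with $M=\lfloor N^{0.58}\rfloor$, $k=1000$, and the empty set of pasts. Let $\mathcal P$ consist of the pasts that define $y_{m,s+1}$, for $m\leq M$ and all the possible values of $s$.

Given the answers, the rows of $Q:=AY$ are independent and Gaussian, with covariance $g^2Y^\top\Sigma Y/N$. Let $R:=\lfloor M/100\rfloor$. Orthogonally to any $R-1$ other rows, a given row has standard deviation at least $g\eps^{0.9}/\sqrt N$ on a subspace of dimension $4R$. It therefore lies within $\eps^{0.9}N^{-2}$ of their span with probability at most $N^{-4R}$. By a union bound, with high probability
\begin{equation}\label{rows}
\text{any $R$ rows of $Q$ form a matrix with least singular value at least }\eps^{0.9}N^{-3}=\eps N^{97}.
\end{equation}
Let $\bp^m,\bar\bp^m$ be the pasts that define $y_{m,s+1}$, and let $u^m,\bar u^m$ be their preactivations at time zero. Both are within $\eps$ of $u_*$, and $\bar u^m-u^m=Ay_{m,s}$. With $\odot$ the entrywise product, it follows that
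\begin{equation}\label{taylor}
y_{m,s+1}/\nu_m=\sigma'(u_*)\odot Q_m+O(\eps),\qquad(\sigma'(\bar u^m)-\sigma'(u^m))/\nu_m=\sigma''(u_*)\odot Q_m+O(\eps).
\end{equation}

Take $K_2$ such that $N^{-K_2}\leq\eps^2\nu_m/N$ for all $m$, and let $v$ be as in the statement. The vector $f:=\sigma'(u_*)\odot v$ satisfies $|f|\geq1/N$ by \eqref{star}, and $|Q^\top f|\leq\eps N$ by \eqref{taylor}. If fewer than $R$ coordinates of $v$ exceeded $\eps$ in modulus, then \eqref{rows} and $\op Q\leq N$ would give $|Q^\top f|\geq\eps N^{96}/2-\eps N^{3/2}$, which is impossible. By \eqref{star}, there is thus a set $S$ of $\lfloor R/2\rfloor$ indices for which $|v_i|>\eps$ and $|\sigma''(u_{*,i})|\geq N^{-2}$.

Consider the matrix whose columns are the left-hand sides of the second identity in \eqref{taylor}. By \eqref{rows}, its rows in $S$ have least singular value at least $\eps N^{95}-\eps N\geq\eps$. Multiplying the $i$-th row by $v_i$, we see that the matrix with columns $(D_0(\bar\bp^m)-D_0(\bp^m))v/\nu_m$ has at least $\lfloor R/2\rfloor>\dim V$ singular values not smaller than $\eps^2$. One of its columns is then at distance at least $\eps^2/\sqrt M$ from $V$, and one of the two corresponding pasts is as required. \quad$\blacksquare$

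\paragraph{End of the proof of the theorem.} Apply Lemma \ref{frontier} with $M=\lfloor N^{0.6}\rfloor$, with the set $\mathcal P$ of Lemma \ref{gates}, and with $k$ so large that $\eps^{0.1}\leq N^{-K_2-10}$. Then fix $n=O(L)$, $n\geq n_0$, so large that $N\kappa^{n-n_0}\leq\eps N^{-5}\nu_m$ for all the values of $\nu_m$ allowed in that lemma. For $\bp\in\mathcal P$, let $J,\Theta$ be as in Lemma \ref{products}, and define $\widetilde J,\tilde\theta_t,\widetilde\Theta$ in the same way from the matrices $\widetilde D_t(\bp)$. Note that $\widetilde\Theta=(1+o(1))\Theta\geq N^{-K}$.

Form two new pasts by keeping the present point and the first $n$ letters of $\bp$, and continuing with $1^s\mathsf t^m$ or with $1^s\bar{\mathsf t}^m$. We have $|p_{-n}-p_*|\leq\kappa^{n-n_0}$. By \eqref{lip}, their states at time $-n$ are within $\eps N^{-5}\nu_m$ of those that define $y_{m,s}$, and $x_{-n}(\bp)$ is equally close to $x_*$. During the last $n$ steps both trajectories receive the inputs of $\bp$, so they stay within $3\eps N^{-5}$ of its trajectory. By the mean value theorem and Lemma \ref{products}, their difference at time zero is
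\[
\nu_m\big(\widetilde JY_m+O(\eps\sqrt N\,\Theta)\big).
\]
Consequently there is $K_3\geq K_2$ such that, if $v$ is a unit vector with ${\rm osc}(v)\leq N^{-K_3}$ and $|v'-v|\leq\eps$, then
\begin{equation}\label{small}
|Y^\top\widetilde J(\bp)^\top v'|\leq\eps N^2\,\widetilde\Theta(\bp)\qquad\text{for all }\bp\in\mathcal P .
\end{equation}

We show that this is very unlikely. Fix $v'$ in an $\eps$-net of the unit sphere with at most $(3/\eps)^N$ elements. Condition on the answers to the noisy queries. We may assume that Lemma \ref{frontier}{\bf (iii)} holds and that all $\tilde\theta_t\geq c$, as these events depend only on the answers. We now reveal vectors $G^\top f$, with $G$ as in \eqref{posterior}, and denote by $V$ the span of the vectors $f$ used so far.

A {\it trial} begins by choosing $\bp\in\mathcal P$ with $\dist(\widetilde D_0(\bp)v',V)\geq N^{-K_2}/2$, if there is one. It then computes
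\[
f_0:=\widetilde D_0v',\qquad f_{j+1}:=\widetilde D_{-j-1}A^\top f_j\quad(0\leq j\leq n-2),\qquad\widetilde J^\top v'=A^\top f_{n-1}.
\]
Let $d_j$ be the distance from $f_j$ to $V$ just before $f_j$ is used. Conditionally on everything revealed until then, $A^\top f_j$ is a known vector plus $gd_j\Sigma^{1/2}\xi/\sqrt N$, with $\xi$ standard Gaussian. Let $P$ be the orthogonal projection onto $(V+\R f_j)^\perp$. As long as $\dim V\leq N^{0.57}$, the matrix $P\widetilde D_{-j-1}\Sigma^{1/2}$ has operator norm at most one and squared Frobenius norm at least ${\rm tr}\,\widetilde D_{-j-1}^2-2N^{0.61}$, because ${\rm rank}(\mathbb I_N-\Sigma)\leq N^{0.61}$. A shift can only decrease the Gaussian measure of a symmetric convex set \cite{Anderson}. Gaussian concentration therefore gives
\[
d_{j+1}\geq(1-N^{-0.1})\,\tilde\theta_{-j-1}\,d_j ,
\]
except with conditional probability $\exp(-cN^{0.8})$. If this holds at every step, then $d_{n-1}\geq N^{-K_2}\widetilde\Theta/4$. In the last step, Lemma \ref{frontier}{\bf (iii)} shows that, except with conditional probability $(0.7)^{M/20}$,
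\[
|Y^\top A^\top f_{n-1}|\geq g\,d_{n-1}\,\eps^{0.9}/\sqrt N>\eps N^2\,\widetilde\Theta .
\]
Thus a trial ends with the inequality in \eqref{small} with conditional probability at most $e^{-cM}$.

Perform $\lfloor\sqrt N\rfloor$ trials, so that $\dim V\leq n\sqrt N\leq N^{0.57}$ throughout. The probability that all of them can begin and end with that inequality is at most $\exp(-cN^{1.1})$. With high probability, this happens for no $v'$ in the net. But if some unit vector $v$ had ${\rm osc}(v)\leq N^{-K_3}$, it would happen for the nearest $v'$, by Lemma \ref{gates} and \eqref{small}. Hence, with high probability, ${\rm osc}(v)>N^{-K_3}$ for all unit vectors $v$.

Finally, take two pasts at which $v^\top x_0$ differs by more than $N^{-K_3}$. By \eqref{lip}, $v^\top x_0$ changes by at most $N^{-K_3}/4$ if we keep the first $KL$ letters and move the present point by at most $N^{-K}$. Each of the two resulting sets of pasts has probability at least a fixed negative power of $N$. Therefore $v^\top\Gamma_{\bX}v\geq N^{-K_0}$. \quad$\blacksquare$

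\subsection{Proof of Proposition \ref{poly}}

By Theorem \ref{cov}, $|\bW|\leq N^{K_0}$. Fix $n=O(L)$ such that starting from zero at time $-n$ changes $\bW^\top x_0$ by at most $N^{-3}$. We claim that, for every word $w$ of length $n$, the truncated state extends holomorphically in $p$, with bounded coordinates, to the complex $r$-neighborhood of $I$, where $r=c/\sqrt L$.

Choose $\delta>0$ such that $|\sigma'|\leq\rho^{-1/2}$ on the strip $|{\rm Im}\,u|\leq\delta$. Let $\tilde\sigma$ be the composition of $\sigma$ with the nearest point projection onto this strip. It is $\rho^{-1/2}$-Lipschitz and real on $\R$, so the network with activation $\tilde\sigma$ contracts by the factor $\rho^{1/2}$. The branches $\psi_i$ are contractions of the $r$-neighborhood of $I$. For $p$ in this neighborhood, the inputs are thus $K$-Lipschitz in $p$ and satisfy $|{\rm Im}\,z_t|\leq Kr$. It follows that $\|{\rm Im}\,x_t\|\leq Kr$, and that $u_t$ is $K\sqrt N$-Lipschitz in $p$.

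For fixed $w$ and $p$, the trajectory takes $2n$ real queries, and
\[
{\rm Im}\,u_t=B\big(g\,{\rm Im}\,x_{t-1}/\sqrt N,\ \alpha\,{\rm Im}\,z_t,\ 0\big).
\]
Apply Lemma \ref{query}{\bf (ii)} to the $b^n$ words and to all $p$ in a grid of mesh $1/N$. With high probability all the coordinates of ${\rm Im}\,u_t$ are at most $K\sqrt L\,r\leq\delta/2$ in modulus, if the constant in $r$ is small. By the Lipschitz bound, they are smaller than $\delta$ for all $p$ in the neighborhood. The projection is therefore never active, which proves the claim.

The neighborhood contains a Bernstein ellipse of $I$ with parameter $1+cr$, on which the truncated readout is bounded by $N^K$. By Bernstein's theorem \cite[Theorem 8.2]{Trefethen}, it is approximated on $I$ by a polynomial of degree $d$ with error at most $KN^Kr^{-1}(1+cr)^{-d}$. This is less than $N^{-3}$ for $d=\lceil KL^{3/2}\rceil$. \quad$\blacksquare$

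\subsection{Proof of Proposition \ref{bump}}

\noindent{\bf (i)} The target is Lipschitz in $\xi$, so it suffices to treat a grid of $N$ values of $\xi$. Let $R:=c_1\sqrt L$, and define the entire functions
\[
\chi(y):=\frac1{\sqrt{2\pi}}\int_{-R}^Re^{-(y-s)^2/2}ds,\qquad f(y):=\chi(y)\cos\xi y .
\]
The function $f$ is even and real on $\R$, and $|f(s+it)|\leq Ke^{2\xi}\chi(s)$ for $|t|\leq\pi/2$. For real $\Delta$, integrate $f(y)\coth(y+\Delta)$ around the strip $|{\rm Im}\,y|\leq\pi/2$. The only pole is $y=-\Delta$, and $\coth(s\pm i\pi/2)=\tanh s$. Hence
\begin{equation}\label{residue}
f(\Delta)=\int_\R\Lambda(s)\,\sigma(s+\Delta)\,ds,\qquad\Lambda(s):=-\tfrac1\pi\,{\rm Im}\,f(s+i\pi/2).
\end{equation}
Let $n_\beta$ be the density of $\mathcal N(0,\beta^2)$. Let $\phi:\R\to[0,1]$ be $1$-Lipschitz, equal to one on $[-3R,3R]$, and zero outside $[-4R,4R]$. Define
\[
W_i:=\frac1N\,\Lambda\big((B\bar a)_i\big)\,\frac{\phi(\zeta_i)}{n_\beta(\zeta_i)} .
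\]
We have $N|W_i|\leq K\exp(2\xi+8R^2/\beta^2)\leq N^{0.02}$ if $c_1$ and $c_0$ are small. Thus $|\bW|\leq N^{-0.48}$, and \eqref{G} applies to $\bW^\top x_0(\bz)$. The vectors $a(\bz)$ and $\bar a$ both have last coordinate $\beta$. The associated Gaussian variables are therefore $H+\zeta$ and $\bar H+\zeta$, with $(H,\bar H)$ of bounded variance and independent of $\zeta\sim\mathcal N(0,\beta^2)$. Consequently,
\[
\bW^\top x_0(\bz)\doteq\E\int_\R\phi(s)\,\Lambda(\bar H+s)\,\sigma(H+s)\,ds .
\]
Removing $\phi$ changes the right-hand side by at most $KRe^{2\xi-cR^2}$. By \eqref{residue}, it then equals
\[
\E f(H-\bar H)=\E\cos\xi(H-\bar H)+O(e^{-cR^2})=\exp(-\xi^2|a(\bz)-\bar a|^2/2)+O(e^{-cR^2}).
\]
Choosing first $c_1$ and then $c_0$ small enough proves {\bf (i)}.

\medskip
\noindent{\bf (ii)} We use the approximation of monomials due to Newman and Rivlin \cite{NR}. If $S_m$ is a sum of $m$ independent random signs and $\mathcal T_k$ are the Chebyshev polynomials, then $y^m=\E\,\mathcal T_{|S_m|}(y)$. Discarding the event $|S_m|>j$ leaves a polynomial of degree at most $j$ that is within $2e^{-j^2/2m}$ of $y^m$ on $[-1,1]$. The moduli of its coefficients add up to at most $3^j$.

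Take $j=\lfloor L^{1-\eta}\rfloor$, $m=\lceil L^{2-3\eta}\rceil$, and $y=\exp(-\xi^2|a(\bz)-\bar a|^2/2m)$. Each power $y^k$, $k\leq j$, is covered by part {\bf (i)}, since $\xi\sqrt{k/m}\leq L^{1-\eta}$. The total error is at most $2\exp(-L^\eta/3)+3^jN^{-c_0}$, and the readout has norm at most $3^jN^{-0.48}\leq N^{-1/3}$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{main}}

We work on the events of Theorem \ref{cov} and Propositions \ref{poly} and \ref{bump}. All the terms $o(1)$ are uniform in the weights on these events, and in the indicated range of $\tau$. It suffices to consider small $\eta$.

\paragraph{Long horizons.} Let $\bar\omega:=\omega-\int\omega\,d\mu$, and let $d=\lceil KL^{3/2}\rceil$ be as in Proposition \ref{poly}, so that $\lambda^{-1}\log d=\tau_N+O(1)$. Write $\|\cdot\|_2$ for the norm of $L^2(I,dp)$. Let $e_\tau$ be the smallest number such that
\[
\Big|\int_Iq\,h_w\cdot(\bar\omega\circ T^\tau)\,dp\Big|\leq e_\tau\|q\|_2
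\]
for all finite words $w$ and all polynomials $q$ of degree at most $d$. Expansion in Legendre polynomials and Markov's inequality give
\begin{equation}\label{legendre}
\int_Ip(1-p)\,q'(p)^2dp\leq d(d+1)\|q\|_2^2,\qquad\sup|q|+{\rm Lip}\,q\leq Kd^3\|q\|_2 .
\end{equation}
By (E3), $e_\tau\leq Kd^3\vartheta^\tau$. We claim that, in addition, $e_\tau=o(1)$ for $\tau\geq(1+\eta)\tau_N$.

Let $m:=\lceil(1+\eta/2)\lambda^{-1}\log d\rceil$, and partition $I$ into the intervals $I_v:=\psi_v(I)$, with $v$ of length $m$. Call $I_v$ good if its length is at most $d^{-1-\eta/4}$ and its distance to $\{0,1\}$ is at least $d^{-\eta/4}$. By (E2) and the ergodic theorem for $\log|T'|$, the other intervals have total length $o(1)$. They contribute $o(1)\|q\|_2$ to the integral. On each good interval, replace $qh_w$ by its average. By Poincar\'e's inequality and \eqref{legendre}, the total squared $L^2$ error is at most
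\[
Kd^{-2-\eta/2}\,d^{2+\eta/4}\|q\|_2^2=o(1)\|q\|_2^2 .
\]
Finally, (E2) and (E3) give
\[
\Big|\int_{I_v}\bar\omega\circ T^\tau dp\Big|=\Big|\int_I|\psi_v'|\,(\bar\omega\circ T^{\tau-m})\,dp\Big|\leq K|I_v|\vartheta^{\tau-m}.
\]
The averages thus contribute at most $K\vartheta^{\tau-m}\|q\|_2=o(1)\|q\|_2$, which proves the claim.

Now, $\Var(Z_0)\FC_\tau$ is the maximum of $\E[f\,\bar\omega(P_\tau)]^2$ over the centered readouts $f$ of variance one. Replace $f$ by the polynomials of Proposition \ref{poly}, shifted by the mean, and condition on the first $n$ letters. Since $h_w\geq c$, the Cauchy--Schwarz inequality gives
\[
\FC_\tau\leq K(e_\tau^2+N^{-4}).
\]
This proves the second limit in {\bf (i)}. For very long horizons, note that all the truncations of $f$ are bounded and Lipschitz in $p$, with constant $N^K$. Applying (E3) and letting the truncation time tend to $-\infty$, we get $\FC_\tau\leq N^K\vartheta^{2\tau}$. We use the claim up to $\tau=K\log L$, the bound $e_\tau\leq Kd^3\vartheta^\tau$ from there up to $L^2$, and the last bound beyond $L^2$. This yields
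\begin{equation}\label{tail}
\sum_{\tau\geq(1+\eta)\tau_N}\FC_\tau=o(\tau_N).
\end{equation}

\paragraph{Short horizons.} Let $\tau\leq\tau':=\lfloor(1-4\eta)\tau_N\rfloor$. Let $\Pi$ be the law of $a=a(\bz)$ under the input process. The vector $a$ determines $Z_0$, and hence $P_0$, so $Z_\tau=y(a)$ for a bounded function $y$. We approximate $y$ by a normalized kernel average. As we have no regularity information on $\Pi$, we average over many scales.

Let $S:=3\log L$, $n:=\lfloor\eta\log L/\log S\rfloor$, and $r_i:=L^{-3/2+3\eta}S^i$, so that $r_n\leq L^{-3/2+4\eta}$. Write $\Pi(a,r)$ for the mass of the closed ball with center $a$ and radius $r$. By \eqref{lip}, the support of $\Pi$ is covered by $L^K$ sets of diameter at most $r_0$. There is thus $K_4$ such that
\begin{equation}\label{mass}
\Pi(a,r_0)\geq L^{-K_4}
\end{equation}
outside a set of $\Pi$-measure $o(1)$. Define
\[
F_y(a):=\frac1{2n}\sum_{i=0}^{n-1}\int\frac{y(a')\exp(-|a-a'|^2/r_i^2)}{\Pi(a',2r_i\log L)+L^{-K_4}}\;\Pi(da'),
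\]
and let $F_1$ be the same expression with $y$ replaced by $1$. The points with $|a-a'|>r_i\log L$ contribute $O(L^{K_4}e^{-(\log L)^2})=O(1/L)$. For the other points, the denominator is at least $\Pi(a,r_i\log L)$. Hence $0<F_1\leq1$ everywhere. If \eqref{mass} holds, we restrict the $i$-th integral to $|a-a'|\leq r_i$ and use the inequality between the arithmetic and geometric means:
\[
F_1(a)\geq\frac cn\sum_{i=0}^{n-1}\frac{\Pi(a,r_i)}{\Pi(a,r_{i+1})}\geq cL^{-K_4/n}\geq(\log L)^{-K_5}.
\]
With $k:=\lceil(\log L)^{K_5+1}\rceil$, put
\[
F:=F_y\sum_{l=0}^{k-1}(1-F_1)^l=\frac{F_y}{F_1}\big(1-(1-F_1)^k\big).
\]
Then $|F|\leq\sup|\omega|$. Under \eqref{mass}, $F(a)$ is within $o(1)$ of an average of values $y(a')$ with $|a-a'|\leq r_n$.

We check that these values are close to $y(a)$. Let $p,p'$ be the present points of $a,a'$. Then $|\omega(p)-\omega(p')|\leq r_n/\alpha$. The function $\omega$ is strictly monotone and has finitely many critical points. For $p$ outside a set of measure $o(1)$, we therefore have $|p-p'|\leq L^{-3/2+5\eta}$. Outside another set of measure $o(1)$, the ergodic theorem gives $|(T^\tau)'(p)|\leq|(T^{\tau'})'(p)|\leq L^{3/2-11\eta/2}$, and $T^\tau p$ is at distance more than $L^{-\eta/4}$ from $\{0,1\}$. By (E2), the inverse branch that sends $T^\tau p$ to $p$ maps the $L^{-\eta/4}$-neighborhood of $T^\tau p$ onto an interval that contains $p'$. Hence $|y(a)-y(a')|\leq KL^{-\eta/4}$. We conclude that $\E[(F(a)-Z_\tau)^2]=o(1)$.

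It remains to realize $F$ as a readout. Expanding the products, $F$ is an integral of products of at most $k$ Gaussian functions $\exp(-|a-a'|^2/r_i^2)$ against a signed measure of total variation at most $\exp((\log L)^K)$. Each product is a constant in $[0,1]$ times $\exp(-\xi^2|a-\bar a|^2/2)$, where $\bar a$ is a center and $\xi\leq\sqrt{2k}/r_0\leq L^{3/2-2\eta}$. By Proposition \ref{bump}{\bf (ii)} and convexity, $F$ is uniformly within $o(1)$ of a readout with $|\bW|\leq N^{-1/4}$. Since $\eta$ is arbitrary, the first limit in {\bf (i)} follows.

\medskip
Part {\bf (ii)} follows from {\bf (i)}, \eqref{tail}, and $0\leq\FC_\tau\leq1$. In part {\bf (iii)}, the noise adds to the mean square error a term between $0$ and $K|\bW|^2$. It cannot increase the capacities, and it is negligible for the readouts just constructed. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{logistic}}

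Let $\Phi(z):=1-2z^2$.

\medskip
\noindent{\bf (i)} Choose $\zeta_0$ such that the first four derivatives of $\sigma$ at $\zeta_0$ are nonzero. The matrix $(j^r)_{1\leq j,r\leq4}$ is invertible. By Taylor's formula, any fixed polynomial of degree at most four therefore agrees on $[-2,2]$, up to $O(\eps)$, with an affine combination of the functions $s\mapsto\sigma(\zeta_0+j\eps s)$, $1\leq j\leq4$, with coefficients $O(\eps^{-4})$.

Form $n=\lfloor N/4\rfloor$ groups of four neurons, and disconnect the remaining ones. Give group $k$ the preactivations $\zeta_0+j\eps_ks_k(t)$, where $\eps_k:=\eps_{k-1}^5$. Here $s_1(t):=Z_t$, and $s_k(t)$ is the affine combination of the states of group $k-1$ at time $t-1$ that approximates $\Phi(\Phi(s_{k-1}(t-1)))$. This is a network of the form \eqref{esn}, and the entries of $A$ are $O(\eps_k\eps_{k-1}^{-4})=O(\eps_1)$. By induction, $s_k(t)\to Z_{t+k-1}$ uniformly as $\eps_1\to0$. Affine readouts of group $k$ then approximate $Z_{t+k}$ and $Z_{t+k+1}$. Hence $\FC_\tau\to1$ for all $\tau\leq n+1$, and $n+1>N/4$.

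\medskip
\noindent{\bf (ii)} Let $q_j:=|a(\bz)-a(0,j)|^2$ for $j\in\{-1,0,1\}$. We have $2\xi^{-2}(1-e^{-\xi^2q_j/2})=q_j+O(\xi^2)$. Take $\xi=N^{-c_0/6}$, and apply Proposition \ref{bump}{\bf (i)} to this expression and to its square. This shows that $q_j$ and $q_j^2$ are within $O(N^{-c_0/3})$ of affine readouts, uniformly on $[-1,1]^{\mathbb Z_-}$. Since
\[
q_1^2+q_{-1}^2=2(q_0+\alpha^2)^2+8\alpha^4z_0^2 ,
\]
the same is true of $\Phi(z_0)$. Clipping keeps the closed loop inputs in $[-1,1]$ and does not increase the error. As $\Phi$ is $4$-Lipschitz on this interval,
\[
|\widehat Z_{\tau+1}-Z_{\tau+1}|\leq4|\widehat Z_\tau-Z_\tau|+KN^{-c_0/3},\qquad\widehat Z_0=Z_0 .
\]
Thus $|\widehat Z_\tau-Z_\tau|\leq K4^\tau N^{-c_0/3}$, which proves the claim. \quad$\blacksquare$

\end{document}
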